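# A SHARP THRESHOLD FOR POSTERIOR CONSISTENCY OF LÉVY RANDOM FIELD PRIORS IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

We consider priors on continuous functions obtained by integrating a bounded kernel against a pure jump Lévy random measure whose intensity integrates $1\wedge u^2$. For fixed design Gaussian regression on $[0,1]$ with unknown variance, we determine exactly which bounds on the modulus of continuity of the kernel and on the tail of the jumps make every such prior consistent on its support. For bounded jumps the critical modulus is $\sqrt{h\log(1/h)}$. For kernel families of polynomial entropy, a jump moment of any positive order suffices, and no weaker tail bound does. The sufficient conditions allow infinite variation, do not restrict the posterior to a sieve, and also apply to Poisson regression.

*AMS subject classifications:* Primary 62G20; secondary 62G08, 60G57.

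*Keywords and phrases:* posterior consistency; Lévy random fields; nonparametric regression; Sudakov minoration.

## 1. Introduction.

A Lévy random field prior writes a regression function as a superposition of kernels $u_jK(\cdot,\omega_j)$, where the pairs $(u_j,\omega_j)$ form a Poisson process with intensity $\nu$ [Wolpert and Ickstadt 1998, Wolpert *et al.* 2011]. This paper asks which assumptions on $K$ and $\nu$ guarantee a consistent posterior.

Pillai and Wolpert [2008, Theorem 3.3] gave conditions under which the prior charges every uniform ball centered in the closed span of the kernels. They assume that $K$ is uniformly continuous, that $\nu$ has full support, and that one of two further conditions holds. Their Condition A requires finite variation. Their Condition B is an integral test on the modulus of continuity of $K$, met by Hölder exponents above $1/2$. Their applications to Poisson and Gaussian regression control the posterior only inside growing Hölder balls. As their Remark 4.4 notes, this restriction could be lifted given an exponential bound on the prior mass outside the balls. Heavy jumps or rough kernels can rule out such a bound.

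Later work treats particular priors. Contraction rates were obtained by de Jonge and van Zanten [2010] for Gaussian weights on a grid, and by Naulet and Barat [2018] for symmetric Gamma random measures with smooth location-scale or location-modulation kernels. The general theorems of Choi and Schervish [2007] and Jeong [2025] take a sieve as an input. For Gaussian priors, Borell's inequality supplies one [van der Vaart and van Zanten 2008]. We know of no earlier construction for general Lévy measures, and of no necessary conditions.

Our main result, Theorem 4.5, is a necessary and sufficient condition. Consider bounded kernels on $[0,1]$ with a concave modulus of continuity $W$, and Lévy measures that integrate $1\wedge u^2$ and also integrate $e^{T(|u|)}$ over $|u|\ge1$, where $T$ is nondecreasing. In Gaussian regression with unknown variance, all these priors are consistent on their supports, for all fixed designs, if and only if

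$$
\inf_{u\ge1,\ n\ge2}\ \frac{T(u)+\log n}{n\,\min\{1,\ u^2W(1/n)^2\}}>0. \tag{1.1}
$$

For Hölder exponent $\gamma\le1$ this means $\gamma\ge1/2$ and $T(u)\gtrsim u^{1/\gamma}$. If the modulus is replaced by the assumption that the kernels have polynomial entropy, the exact condition becomes $T(u)\gtrsim\log u$. The latter case includes Gaussian kernels with any distribution of locations and scales, driven by a stable random measure of any index in $(0,2)$. When the condition fails, we construct a prior of full support that is inconsistent at $\theta_0(x)=x^2$. In particular, Conditions A and B together do not imply consistency. Necessity refers to these classes of priors, not to each member, and we do not study contraction rates.

Sufficiency rests on a general sieve construction. We assign to a single jump a cost modeled on the index of resolvability of Barron and Cover [1991]. The part of the field left unexplained has an explicit Gaussian free energy, and Sudakov's inequality converts this into a covering bound. Related minorations of free energies appear in Liu [2020] and Chu and Raginsky [2025]. The counterexamples use priors that imitate the noise, an idea found in Diaconis and Freedman [1993] and Barron *et al.* [1999]. Here the imitation has to be assembled from independent jumps, and its prior cost produces (1.1).

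Section 2 defines the priors. Section 3 proves prior positivity and constructs the sieves. Section 4 treats the two regression models and contains the main theorem. The counterexamples are in the Appendix.

## 2. Kernel Model.

**2.1. Lévy Random Fields.** Let $\mathcal X$ be a compact metric space and $\Omega$ a Polish space. Throughout, $K:\mathcal X\times\Omega\to\mathbb R$ is Borel, $|K|\le\kappa<\infty$, and each $K(\cdot,\omega)$ is continuous. The family $\{K(\cdot,\omega):\omega\in\Omega\}$ is the *dictionary*. The measure $\nu$ on $\mathbb R\times\Omega$ gives no mass to $\{u=0\}$ and satisfies

$$
\int(1\wedge u^2)\,\nu(du\,d\omega)<\infty. \tag{2.1}
$$

For $z=(u,\omega)$ put $g_z=uK(\cdot,\omega)$. Let $N$ be a Poisson random measure with intensity $\nu$, let $\tilde N=N-\nu$, and set

$$
f(x)=\int_{|u|\ge1}g_z(x)\,N(dz)+\int_{|u|<1}g_z(x)\,\tilde N(dz). \tag{2.2}
$$

When $f$ has a continuous version, we call its law $\Pi$ on $C(\mathcal X)$ a *Lévy prior*. The uniform norm is $\|\cdot\|_*$, the Euclidean norm is $|\cdot|$, and $\mathcal N$ denotes covering numbers.

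**2.2. Continuity.** The next lemma is a standard use of symmetrization. See Marcus and Rosiński [2005] for a systematic treatment of path continuity.

**LEMMA 2.1.** *The field (2.2) has a continuous version if $\int(1\wedge|u|)\,d\nu<\infty$, or if*

$$
H\equiv\int_0^{2\kappa}\sup_Q\sqrt{\log\mathcal N\big(a,\{K(x,\cdot):x\in\mathcal X\},L_2(Q)\big)}\,da<\infty, \tag{2.3}
$$

*where $Q$ ranges over the finitely supported probability measures on $\Omega$.*

*Proof.* In the first case the sum of the jumps converges uniformly, and the compensator is continuous by dominated convergence.

Assume (2.3). For $B\subset\{|u|<1\}$ with $\nu(B)<\infty$, the function $f_B=\int_Bg_z\,d\tilde N$ is continuous. The difference of two independent copies of $f_B$ is distributed as $\sum_j\zeta_ju_jK(\cdot,\omega_j)$, where the points have intensity $2\nu|_B$ and the $\zeta_j$ are independent random signs. Condition on the points and apply Dudley's bound [van der Vaart and Wellner 1996, Corollary 2.2.8] with $Q\propto\sum_ju_j^2\delta_{\omega_j}$. With Jensen's inequality this gives

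$$
\mathbb E\|f_B\|_*\le C(\kappa+H)\Big(\int_Bu^2\,d\nu\Big)^{1/2}.
$$

Hence $f_{\{1/j<|u|<1\}}$, $j\ge1$, is a Cauchy sequence in $L_1(\mathbb P;C(\mathcal X))$. The first integral in (2.2) is a finite sum. ∎

If $\mathcal X\subset\mathbb R^d$, then (2.3) holds for every uniformly Hölder dictionary, whatever the exponent.

A class of functions has *polynomial entropy* if, for some $C$ and $p$, its $L_2(Q)$ covering numbers at radius $a\le1$ are at most $(C/a)^p$ for all finitely supported probability measures $Q$.

**EXAMPLE 2.2.** Let $\mathcal X\subset\mathbb R^d$ and $K(x,\omega)=\varphi(p_\omega(x))$. Here $\varphi$ is continuous with bounded variation on $\mathbb R$, and the $p_\omega$ are polynomials of bounded degree whose coefficients are Borel in $\omega$. Both $\{p_\omega(\cdot)\}$ and $\{p_\cdot(x)\}$ lie in finite dimensional vector spaces, and $\varphi$ is a difference of bounded monotone functions. Therefore both the dictionary and the class in (2.3) have polynomial entropy [van der Vaart and Wellner 1996, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]. This covers Gaussian kernels with arbitrary centers and covariances, the kernels $\varphi(\lambda(x-\mu))$ on the line, and sigmoid ridge functions.

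## 3. Prior positivity and sieves.

**3.1. Prior positivity.** Positivity needs neither Condition A nor Condition B. The link between the support of an infinitely divisible law and the semigroup generated by its jumps is classical [Brockett 1977, Rajput 1993]. We include a short proof of the form we use.

Let $\mathcal J$ be the set of $g\in C(\mathcal X)$ such that $\nu\{z:\|g_z-g\|_*<\delta\}>0$ for every $\delta>0$. Let $G$ be the closure of the set of finite sums of elements of $\mathcal J$, including the empty sum.

**THEOREM 3.1.** *If $\Pi$ is a Lévy prior and $G$ is a linear space, then $\operatorname{Supp}\Pi=G$. In particular, if $\omega\mapsto K(\cdot,\omega)\in C(\mathcal X)$ is continuous and $\operatorname{Supp}\nu\supset[-r,r]\times\Omega$ for some $r>0$, then $\operatorname{Supp}\Pi$ is the closed span of the dictionary.*

*Proof.* Fix $\theta\in\operatorname{Supp}\Pi$, $g\in\mathcal J$ and $\delta>0$. Choose $B\subset\{z:\|g_z-g\|_*<\delta\}$ with $0<\nu(B)<\infty$. We can write $f=f'+g_1+\dots+g_{N(B)}$, where $f'$, $N(B)$ and the $g_j$ are independent, and $\|g_j-g\|_*<\delta$.

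For some $k$, the event $\|f'+g_1+\dots+g_k-\theta\|_*<\delta$ has positive probability. Its intersection with the independent event $N(B)=k+1$ implies $\|f-\theta-g\|_*<2\delta$. Thus $\theta+g\in\operatorname{Supp}\Pi$, and consequently $\operatorname{Supp}\Pi+G\subset\operatorname{Supp}\Pi$.

The support is nonempty, so it remains to show that $f\in G$ almost surely. By separability, $g_z\in\mathcal J$ for $\nu$-almost every $z$, and $G$ is the common kernel of countably many finite signed measures $\mu$ on $\mathcal X$. Each such $\mu$ annihilates the first term of (2.2). Its integral against the second term has second moment $\int_{|u|<1}(\int g_z\,d\mu)^2d\nu=0$.

For the last assertion, note that $\mathcal J$ then contains $uK(\cdot,\omega)$ for all $|u|\le r$ and all $\omega$. ∎

**3.2. Existence of sieves.** Fix a design $x_1,x_2,\ldots\in\mathcal X$. Write $Q_n=n^{-1}\sum_{i\le n}\delta_{x_i}$ and $g^n=(g(x_1),\dots,g(x_n))$.

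A *list* at sample size $n$ consists of a linear subspace $E\subset\mathbb R^n$ and at most countably many nonzero linear subspaces $V_1,V_2,\dots$, with weights $w_m$ satisfying $\sum_me^{-w_m}\le1$. Put $\ell_m=\dim V_m+w_m$, and also $V_0=\{0\}$, $\ell_0=0$. The *cost* of $v\in\mathbb R^n$ is

$$
c_n(v)=\min_{m\ge0}\big\{\operatorname{dist}(v,E+V_m)^2+\ell_m\big\}. \tag{3.1}
$$

The minimum is attained, because only finitely many $\ell_m$ lie below any given level.

**Condition C:** For every $\delta>0$ there are $t>0$ and, for all large $n$, lists with $\dim E\le\delta n$, such that

$$
\int\big(e^{t\,c_n(g_z^n)}-1\big)\,\nu(dz)=o(n). \tag{3.2}
$$

This condition concerns one jump at a time. The next theorem turns it into a statement about the whole field.

**THEOREM 3.2.** *Let $\Pi$ be a Lévy prior satisfying Condition C, and let $\epsilon,\delta>0$. There is $c>0$ such that, for all large $n$, some union $\mathcal M_n\subset\mathbb R^n$ of at most $e^{\delta n}$ affine subspaces, each of dimension at most $\delta n$, satisfies*

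$$
\Pi\big(\operatorname{dist}(\theta^n,\mathcal M_n)>\epsilon\sqrt n\big)\le e^{-cn}.
$$

The proof uses a lemma. In it $\xi$ is a standard normal vector in $\mathbb R^n$.

**LEMMA 3.3.** *Let $R_n$ be integrable random vectors in $\mathbb R^n$, independent of $\xi$. Suppose that for some $\beta>0$,*

$$
\Lambda_n\equiv\mathbb E_\xi\log\mathbb E_{R_n}e^{\beta\langle\xi,R_n\rangle}=o(n).
$$

*Fix $\epsilon>0$. For every sufficiently small $\rho>0$ and all large $n$, there are at most $e^{4\rho n}$ balls of radius $\epsilon\sqrt n$ whose union contains $R_n$ with probability at least $1-e^{-\rho n}$.*

*Proof.* Let $\mu$ be the law of $R_n$. Let $A$ be the set of $v$ such that the open ball of radius $\epsilon\sqrt n/2$ about $v$ has $\mu$-measure at least $e^{-4\rho n}$. A maximal $\epsilon\sqrt n$-separated subset of $A$ has at most $e^{4\rho n}$ points, and the balls of radius $\epsilon\sqrt n$ about these points cover $A$. It suffices to prove $\mu(A^c)\le e^{-\rho n}$.

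Suppose this fails. Then $\mu'=\mu(\cdot\mid A^c)$ satisfies $\mu'\le e^{\rho n}\mu$. Draw $M=\lceil e^{\rho n}\rceil$ independent points $v_j$ from $\mu'$. A given pair is closer than $\epsilon\sqrt n/2$ with probability at most $e^{-3\rho n}$. For large $n$, therefore, all pairs are at least that far apart with probability at least $1/2$.

Sudakov's inequality [Ledoux and Talagrand 1991, Theorem 3.18] states that $\mathbb E_\xi\max_j\langle\xi,v_j\rangle\ge c_0a\sqrt{\log M}$ for $a$-separated points, with $c_0>0$ universal. The expected maximum is always nonnegative. Hence

$$
\mathbb E\max_j\langle\xi,v_j\rangle\ge\tfrac14c_0\epsilon\sqrt\rho\,n .
$$

On the other hand, Jensen's inequality gives

$$
\beta\,\mathbb E\max_j\langle\xi,v_j\rangle\le\mathbb E_\xi\log\Big(M\int e^{\beta\langle\xi,v\rangle}\mu'(dv)\Big)\le\log M+\rho n+\Lambda_n=2\rho n+o(n).
$$

If $\sqrt\rho<c_0\epsilon\beta/8$, the two bounds are incompatible for large $n$. ∎

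*Proof of Theorem 3.2.* Apply Condition C with $\delta/4$. Let $m(z)$ be the smallest minimizer in (3.1) for $v=g_z^n$. Let $r(z)$ be the projection of $g_z^n$ on the orthogonal complement of $E+V_{m(z)}$. Then $c_n(g_z^n)=|r(z)|^2+\ell_{m(z)}$. By (3.2), $r\in L_2(\nu)$. Since $\ell_m\ge1$ for $m\ge1$, the set $B=\{m(z)\ge1\}$ has finite $\nu$-measure.

Let $P$ be the projection on $E^\perp$ and put $s(z)=Pg_z^n-r(z)$. This vector vanishes off $B$, lies in $E+V_{m(z)}$, and is bounded on $\{|u|<1\}$. From (2.2),

$$
Pf^n=b_n+R_n+\int_Bs\,dN,\qquad R_n\equiv\int r\,d\tilde N,
$$

where $b_n=\int_{|u|\ge1}r\,d\nu-\int_{B\cap\{|u|<1\}}s\,d\nu$ is deterministic. If $z_1,\dots,z_k$ are the points of $N$ in $B$, it follows that

$$
f^n\in b_n+R_n+E+V_{m(z_1)}+\dots+V_{m(z_k)}. \tag{3.3}
$$

We first control the subspaces. For $S=\sum_{j\le k}\ell_{m(z_j)}$,

$$
\log\mathbb Ee^{tS}=\int_B\big(e^{t\ell_{m(z)}}-1\big)\,d\nu=o(n).
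$$

Thus $S\le\delta n/4$ outside an event of probability $e^{-t\delta n/4+o(n)}$. When $S\le\delta n/4$, the linear space in (3.3) has dimension at most $\delta n/2$. The number of finite sequences of indices $m_j\ge1$ with $\sum_j\ell_{m_j}\le\delta n/4$ is at most

$$
e^{\delta n/4}\sum_{k\ge0}\Big(\sum_{m\ge1}e^{-\ell_m}\Big)^k\le e^{\delta n/4}\sum_{k\ge0}e^{-k}\le2e^{\delta n/4}.
$$

Next we control $R_n$. Take $\beta=\sqrt{2t}$. The exponential formula for compensated Poisson integrals and Tonelli's theorem give

$$
\Lambda_n=\mathbb E_\xi\int\big(e^{\beta\langle\xi,r\rangle}-1-\beta\langle\xi,r\rangle\big)\,d\nu=\int\big(e^{t|r|^2}-1\big)\,d\nu=o(n).
$$

Apply Lemma 3.3 with $\rho\le\delta/16$. Form $\mathcal M_n$ from the right side of (3.3), letting the indices range over the sequences just counted and replacing $R_n$ by any center of a ball from the lemma. This gives at most $2e^{\delta n/2}$ affine subspaces, and both exceptional events have exponentially small probability. ∎

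**3.3. Verifying Condition C.** A *modulus* is a continuous, concave, nondecreasing function $W$ on $[0,1]$ with $W(0)=0<W(1)$. We say that $K$ *has modulus $W$* if $\mathcal X=[0,1]$ and

$$
|K(x,\omega)-K(y,\omega)|\le W(|x-y|)\quad\text{for all }x,y,\omega.
$$

A *tail function* is a nondecreasing $T:[1,\infty)\to[0,\infty]$ with $T(1)<\infty$. We say that $\nu$ *has tail $T$* if $\int_{|u|\ge1}e^{T(|u|)}d\nu<\infty$. Infinite values of $T$ express a bound on the jumps.

**THEOREM 3.4.** *Condition C holds for every design in each of the following cases.*

*(a) $K$ has modulus $W$, $\nu$ has tail $T$, and (1.1) holds. In this case $f$ automatically has a continuous version.*

*(b) The dictionary has polynomial entropy, and $\int_{|u|\ge1}|u|^a\,d\nu<\infty$ for some $a>0$.*

*Proof.* (a) Taking $u=1$ in (1.1) shows that $nW(1/n)^2\le C\log n$ for large $n$. The dictionary is therefore uniformly Hölder, and Lemma 2.1 applies.

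Let $0<\delta\le1$ and cut $[0,1]$ into $D=\lfloor\delta n\rfloor$ equal intervals. Let $E$ consist of the vectors $g^n$ with $g$ constant on each interval. Take $V_1=\mathbb R^n$ and $w_1=0$. For large $n$, concavity gives $W(1/D)\le(2/\delta)W(1/n)$. Hence

$$
c_n(g_z^n)\le\frac4{\delta^2}\,n\min\{1,u^2W(1/n)^2\}\le
\begin{cases}C_\delta\,\big(T(|u|)+\log n\big),&|u|\ge1,\\ C_\delta\,u^2\log n,&|u|<1.\end{cases}
$$

Put $t=1/(2C_\delta)$. By convexity, $e^{u^2(\log n)/2}-1\le u^2\sqrt n$ for $|u|<1$. The integral in (3.2) is therefore at most

$$
\sqrt n\int_{|u|\ge1}e^{T(|u|)/2}d\nu+\sqrt n\int_{|u|<1}u^2d\nu=o(n).
$$

(b) We may assume $a\le1$. Take $E=\{0\}$. For each $j\ge0$ choose a $2^{-j}$-net of the dictionary in $L_2(Q_n)$, of size $N_j\le(C2^j)^p$. List the line through each nonzero net vector, with weight $\log N_j+(j+1)\log2$.

Put $y=|u|\sqrt n$. The choice $m=0$ gives $c_n(g_z^n)\le\kappa^2y^2$. For $y>1$, the net with $j=\lceil\log_2y\rceil$ leaves a squared distance of at most $1$, so $c_n(g_z^n)\le C_1(1+\log y)$. With $t=a/C_1$,

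$$
n^{-1}\big(e^{tc_n(g_z^n)}-1\big)\le C_2\,n^{-1}\min\{y^2,y^a\}=C_2\min\{u^2,\ n^{a/2-1}|u|^a\}.
$$

Dominated convergence yields (3.2). ∎

## 4. Examples.

Let the $Y_i$ be independent given a parameter $\lambda$, with densities $p_i(\cdot\mid\lambda)$. The subscript $0$ refers to the true value $\lambda_0$. We write $\Pi$ also for the prior on $\lambda$. Call a sequence of sets $U_n$ *negligible* if there is $c>0$ such that, $\mathbb P_0$-almost surely, $\Pi(U_n\mid Y_1,\dots,Y_n)\le e^{-cn}$ for all large $n$.

The following is the usual argument of Schwartz [1965]; compare Choi and Schervish [2007].

**LEMMA 4.1.** *Put $L_i(\lambda)=\log\{p_i(Y_i\mid\lambda_0)/p_i(Y_i\mid\lambda)\}$. The sets $U_n$ are negligible if both of the following hold.*

*(I) For every $\eta>0$ there is a set $B$ with $\Pi(B)>0$ on which $\mathbb E_0L_i\le\eta$ and $\mathbb E_0L_i^2$ is bounded, uniformly in $i$ and $\lambda$.*

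*(II) There are tests $\Phi_n\in\{0,1\}$ and $c>0$ such that $\mathbb E_0\Phi_n+\int_{U_n}\mathbb E_\lambda(1-\Phi_n)\,\Pi(d\lambda)\le e^{-cn}$ for large $n$.*

*Proof.* The posterior probability is $\int_{U_n}e^{-\sum L_i}d\Pi\big/\int e^{-\sum L_i}d\Pi$. By Jensen's inequality, the logarithm of the denominator is at least $\log\Pi(B)-\sum_{i\le n}\int L_i\,d\Pi(\cdot\mid B)$. By Kolmogorov's strong law this eventually exceeds $-2\eta n$.

The numerator, multiplied by $1-\Phi_n$, has expectation at most $e^{-cn}$. By Markov's inequality and the Borel–Cantelli lemma, eventually $\Phi_n=0$ and the numerator is at most $e^{-cn/2}$. Take $\eta=c/8$. ∎

In both models below, the two moments in (I) are continuous functions of the true and candidate parameters of $Y_i$, and vanish when these agree. Thus (I) holds whenever the true parameter lies in the support of the prior.

**4.1. Poisson Regression.** Let $\psi:\mathbb R\to(0,\infty)$ be continuous and nondecreasing, and let $Y_i\sim\mathrm{Po}(\psi(\theta(x_i)))$.

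**THEOREM 4.2.** *Let $\Pi$ be a Lévy prior satisfying Condition C, and let $\theta_0\in\operatorname{Supp}\Pi$. For every $\epsilon>0$, the sets $\{\theta:\int|\psi(\theta)-\psi(\theta_0)|\,dQ_n>\epsilon\}$ are negligible.*

*Proof.* The variable $Z_i=\mathbf 1\{Y_i=0\}$ has mean $h(\theta(x_i))$, where $h=e^{-\psi}$ is bounded, monotone and uniformly continuous. We first show that the sets $\{\int|h(\theta)-h(\theta_0)|\,dQ_n>\epsilon\}$ are negligible. Apply $h$ to vectors coordinatewise, and write $\|v\|_1=n^{-1}\sum_i|v_i|$.

Choose $r>0$ so that $|h(s)-h(s')|\le\epsilon/12$ whenever $|s-s'|\le r$. Choose $s_1<\dots<s_L$ cutting $\mathbb R$ into intervals on which $h$ oscillates by at most $\epsilon/12$. By Theorem 3.2, outside a set of exponentially small prior mass, $\theta^n$ is within $r\sqrt{\epsilon n/12}$ of some $v\in\mathcal M_n$. At most $\epsilon n/12$ coordinates of $\theta^n-v$ then exceed $r$ in absolute value, so $\|h(\theta^n)-h(v)\|_1\le\epsilon/6$.

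As $v$ ranges over an affine subspace of dimension $D$, the sets $\{(i,l):v_i>s_l\}$ form a class of VC dimension at most $D$. By Sauer's lemma there are at most $(eL/\delta)^{\delta n}$ such sets when $D\le\delta n$. Hence the vectors $h(\theta^n)$ under consideration are covered by at most $e^{\delta n}(eL/\delta)^{\delta n}$ balls of $\|\cdot\|_1$-radius $\epsilon/4$.

Put $z^0=h(\theta_0^n)$. For each center $z$ with $\|z-z^0\|_1>3\epsilon/4$, reject when

$$
\frac1n\sum_{i=1}^n\operatorname{sgn}(z_i-z_i^0)\,(Z_i-z_i^0)>\epsilon/4.
$$

The statistic has mean $0$ under $\theta_0$ and mean at least $\epsilon/2$ on the ball about $z$. By Hoeffding's inequality both errors are at most $e^{-n\epsilon^2/8}$. For small $\delta$ the maximum of these tests satisfies (II), which proves the claim.

The sets $\{\int(\psi(\theta)-\psi(\theta_0))\,dQ_n>\epsilon\}$ are also negligible. Indeed, $\sum_iY_i$ is Poisson, and the test that rejects when it exceeds its true mean by $n\epsilon/2$ has uniformly exponentially small errors, by stochastic monotonicity and Chernoff's bound. Finally, with $M=\|\psi(\theta_0)\|_*$,

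$$
|\psi(\theta)-\psi(\theta_0)|\le\psi(\theta)-\psi(\theta_0)+2e^M|h(\theta)-h(\theta_0)|.
$$

Since $\epsilon$ is arbitrary, the theorem follows. ∎

**REMARK 4.3.** The first part of the proof also gives consistency under Condition C for binary regression with any continuous monotone link $h:\mathbb R\to(0,1)$.

**4.2. Regression with Gaussian Errors.** Let $Y_i=\theta(x_i)+\sigma\xi_i$, with $\xi_i$ independent standard normal. Independently of $\theta$, give $\sigma$ a prior $\Pi_\sigma$ with full support in $(0,\infty)$. Nothing is assumed about the tails of $\Pi_\sigma$.

**THEOREM 4.4.** *Let $\Pi$ be a Lévy prior satisfying Condition C, let $\theta_0\in\operatorname{Supp}\Pi$, and let $\sigma_0>0$. For every $\epsilon>0$, the sets*

$$
\big\{(\theta,\sigma):\ \|\theta-\theta_0\|_{L_2(Q_n)}+|\sigma-\sigma_0|>\epsilon\big\} \tag{4.1}
$$

*are negligible.*

*Proof.* For $\mu\in\mathbb R^n$ put $m=\sigma^2+|\mu|^2/n$. For $s>0$,

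$$
\mathbb Ee^{-s|\mu+\sigma\xi|^2}=(1+2s\sigma^2)^{-n/2}\exp\Big(-\frac{s|\mu|^2}{1+2s\sigma^2}\Big)\le\exp\Big(-\frac{snm}{1+2sm}\Big).
$$

Markov's inequality with $s=\gamma/(4m)$ gives

$$
\mathbb P\big(|\mu+\sigma\xi|^2\le(1-\gamma)nm\big)\le e^{-n\gamma^2/8},\qquad0<\gamma<1. \tag{4.2}
$$

Consider first the sets

$$
\big\{\sigma^2+\|\theta-\theta_0\|_{L_2(Q_n)}^2\ge\sigma_0^2+\epsilon\big\}. \tag{4.3}
$$

Reject when $|Y-\theta_0^n|^2>n(\sigma_0^2+\epsilon/2)$. The type I error is an exponentially small chi-square tail, and (4.2) bounds the type II error uniformly. So these sets are negligible. This step does not use Condition C.

Consider next $\{\sigma\le\sigma_0-\epsilon\}$, where $\epsilon<\sigma_0$. Put $\gamma=\epsilon/(2\sigma_0)$, and take $\mathcal M_n$ from Theorem 3.2 with $\epsilon/4$ and $\delta=\gamma^2/32$. Reject when

$$
\operatorname{dist}(Y,\mathcal M_n)\le(\sigma_0-\epsilon/2)\sqrt n=(1-\gamma)\sigma_0\sqrt n.
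$$

For each affine subspace in $\mathcal M_n$, apply (4.2) in the orthogonal directions, whose dimension is at least $(1-\gamma)n\ge n/2$. The type I error is then at most $e^{\delta n}e^{-n\gamma^2/16}=e^{-n\gamma^2/32}$.

If $\sigma\le\sigma_0-\epsilon$ and $\operatorname{dist}(\theta^n,\mathcal M_n)\le\epsilon\sqrt n/4$, acceptance requires

$$
|\xi|>\frac{\sigma_0-3\epsilon/4}{\sigma_0-\epsilon}\sqrt n,
$$

which has exponentially small probability. The remaining $\theta$ have exponentially small prior mass. So (II) holds.

Outside the two negligible sets, $\sigma_0-\epsilon<\sigma<(\sigma_0^2+\epsilon)^{1/2}$ and $\|\theta-\theta_0\|^2_{L_2(Q_n)}<(1+2\sigma_0)\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

Call a Lévy prior *consistent* if the sets (4.1) are negligible for every design, every $\theta_0\in\operatorname{Supp}\Pi$, every $\sigma_0,\epsilon>0$ and every $\Pi_\sigma$ with full support.

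For instance, take any kernel in Example 2.2 and $\nu=\nu_1\otimes\pi$, where $\pi$ is finite and $\nu_1$ is a Lévy measure on $\mathbb R$ whose large jumps have a moment of some positive order. The prior exists by Lemma 2.1 and is consistent by Theorems 3.4(b) and 4.4. This includes all Gamma and stable Lévy measures, symmetric or not.

We now state the main result. The *dyadic design* is $1,\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. When $n$ is a power of two, its first $n$ points are $\{i/n:1\le i\le n\}$.

**THEOREM 4.5.** *Let $\mathcal X=[0,1]$, let $T$ be a tail function, and let $W$ be a modulus.*

*(a) Every Lévy prior whose kernel has modulus $W$ and whose Lévy measure has tail $T$ is consistent if and only if (1.1) holds.*

*(b) Every Lévy prior whose dictionary has polynomial entropy and whose Lévy measure has tail $T$ is consistent if and only if $\liminf_{u\to\infty}T(u)/\log u>0$.*

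*If the condition in (a) or (b) fails, then for every $\sigma_0$ and every $\Pi_\sigma$ with full support, the corresponding class contains a prior with finite $\nu$ and support $C[0,1]$ that has the following property. For $\theta_0(x)=x^2$ and the dyadic design,*

$$
\Pi\Big(\int|\theta-\theta_0|\,dQ_n>\frac{\sigma_0}{32}\ \Big|\ Y_1,\dots,Y_n\Big)\to1\quad\text{almost surely} \tag{4.4}
$$

*along a deterministic sequence of sample sizes.*

*Proof.* Sufficiency follows from Theorems 3.4 and 4.4. The priors satisfying (4.4) are constructed in the Appendix. ∎

**COROLLARY 4.6.** *Let $\mathcal X=[0,1]$.*

*(i) All Lévy priors with modulus $W$ and bounded jumps are consistent if and only if $W(h)=O\big(\sqrt{h\log(1/h)}\big)$ as $h\to0$.*

*(ii) For $0<\gamma\le1$, all Lévy priors with modulus $h^\gamma$ and tail $T$ are consistent if and only if $\gamma\ge1/2$ and $\liminf_{u\to\infty}T(u)/u^{1/\gamma}>0$.*

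*Proof.* If $T=0$ on $[1,u_*]$ and $T=\infty$ beyond, (1.1) says that $nW(1/n)^2=O(\log n)$. This gives (i). For necessity in (ii), take first $u=1$ and then $n=\lfloor u^{1/\gamma}\rfloor$ in (1.1). For sufficiency, use $n\min\{1,u^2n^{-2\gamma}\}\le u^{1/\gamma}$, which holds because $1/\gamma\le2$. ∎

**REMARK 4.7.** Take $W(h)=h$ and $T(u)=\sqrt u$. The prior built in the Appendix has a bounded, uniformly continuous kernel that is uniformly Lipschitz in $x$. Its Lévy measure is finite, has support $\mathbb R\times\Omega$, and has moments of all orders. It satisfies both Conditions A and B, yet (4.4) holds. So the restriction to Hölder balls in Pillai and Wolpert [2008, Theorem 4.8] cannot be removed under the hypotheses of that theorem.

## 5. Appendix.

We prove the necessity part of Theorem 4.5. Fix $\sigma_0$ and $\Pi_\sigma$, and put $\tau=\sigma_0/2$ and $\theta_0(x)=x^2$. For $n$ a power of two, let $F_n$ be the space of continuous functions on $[0,1]$ that are linear between consecutive points $i/n$. At such sample sizes we label the observations so that $x_i=i/n$.

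A *triple* $(u,n,k)$ consists of a real $u\ge1$, a power of two $n\ge2$, and an integer $k\ge1$. Given a triple and $\zeta\in\{-1,1\}^n$, define $g_\zeta\in F_n$ by

$$
g_\zeta(0)=0,\qquad g_\zeta(i/n)=\frac{\theta_0(i/n)}k+\frac{\tau\zeta_i}{\sqrt k},\quad1\le i\le n.
$$

On the design, a sum of $k$ such functions with independent random signs equals $\theta_0$ plus independent noise of variance $\tau^2$. For $h=|x-y|$ we have

$$
\|g_\zeta\|_*\le1+\tau,\qquad|g_\zeta(x)-g_\zeta(y)|\le\frac{2h}k+\frac{2\tau}{\sqrt k}\min\{1,nh\}. \tag{5.1}
$$

**The prior.** Take triples $(u_m,n_m,k_m)$ with $T(u_m)<\infty$ and $1=n_0<n_1<n_2<\cdots$. Let $\Omega$ be the disjoint union of finite sets $\Omega_m$, with the discrete metric. The kernels indexed by $\Omega_m$ are the $2^{n_m}$ functions $g_\zeta/u_m$ of the $m$th triple, together with a basis of $F_{n_m}$. The basis is bounded by $1$, and we are free to scale it down further.

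Let $\pi_m$ be uniform on the first group of indices and $\pi_m'$ uniform on all of $\Omega_m$. Define

$$
\nu=\sum_{m\ge1}\Big(\lambda_m\,\delta_{u_m}\otimes\pi_m+2^{-m}e^{-n_m}\,\chi\otimes\pi_m'\Big), \tag{5.2}
$$

where

$$
\lambda_m=2^{-m}e^{-n_{m-1}-T(u_m)},\qquad\chi(du)=\tfrac12e^{-|u|-T(|u|\vee1)}\,du.
$$

Regard $N$ as a superposition of independent Poisson processes, one for each term. We call their points the *principal* and *auxiliary* jumps of level $m$, respectively.

The measure $\nu$ has tail $T$ and total mass $\nu_+\le2$. Since $\chi$ is symmetric and $u_m\ge1$, the compensator in (2.2) vanishes. So $f$ is the finite sum of its jumps. The union of the spaces $F_{n_m}$ is dense, and Theorem 3.1 gives $\operatorname{Supp}\Pi=C[0,1]$.

Call a set of triples *rich* if, for all $L\ge1$ and $\eta>0$, it contains a triple with

$$
k\ge L,\qquad k\big(T(u)+\log n\big)\le\eta n. \tag{5.3}
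$$

Note that (5.3) forces $n\to\infty$ as $\eta\to0$.

**LEMMA 5.1.** *Every rich set contains a sequence of triples for which the prior (5.2) satisfies (4.4) along $n=n_m$.*

*Proof.* **Choice of the triples.** Suppose $n_{m-1}$ has been chosen. Let $a>0$ be the $L_2[0,1]$ distance from $\theta_0$ to $F_{n_{m-1}}$, and put

$$
b=\min\{1/8,\ a^2/(320\sigma_0^2)\}.
$$

Let $\Delta_n$ be the Euclidean distance from $\theta_0^n$ to $\{g^n:g\in F_{n_{m-1}}\}$. The relevant Gram matrices, divided by $n$, converge as Riemann sums. Hence $\Delta_n^2/n\to a^2$ along powers of two.

Let $S_k$ be a sum of $k$ independent random signs. Let $q_{k,\sigma}$ be the density of $\tau S_k/\sqrt k+\sigma\xi_1$, and $p_0$ the $N(0,\sigma_0^2)$ density. For $\sigma\in[\sigma_0/2,\sigma_0]$, the densities $q_{k,\sigma}$ are uniformly bounded, and Jensen's inequality gives

$$
\log q_{k,\sigma}(y)\ge-\log(\sigma\sqrt{2\pi})-(y^2+\tau^2)/(2\sigma^2).
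$$

Therefore, with $C$ depending only on $\sigma_0$,

$$
\big|\log\{q_{k,\sigma}(y)/p_0(y)\}\big|\le C(1+y^2). \tag{5.4}
$$

By the central limit theorem, $q_{k,\sigma}\to p_0$ pointwise as $k\to\infty$ and $\sigma^2\to\sigma_0^2-\tau^2$. Dominated convergence now provides $L\ge100$ and a nonempty open interval $I\subset[\sigma_0/2,\sigma_0]$ such that

$$
\int p_0\log(p_0/q_{k,\sigma})\le b/8\qquad(k\ge L,\ \sigma\in I). \tag{5.5}
$$

Choose the $m$th triple $(u,n,k)$ to satisfy (5.3) with this $L$, and with $\eta$ so small that

$$
\log n\ge m+n_{m-1},\quad\Delta_n^2\ge\frac{na^2}2,\quad nb^2\ge2^m,\quad2+2\eta n-\log\Pi_\sigma(I)\le\frac{nb}4. \tag{5.6}
$$

In particular $k\le n$. None of these choices depends on later levels. For the rest of the proof we work at the sample size $n=n_m$, and write the posterior as in Lemma 4.1.

**The denominator.** Let $D$ be the event that there are exactly $k$ principal jumps of level $m$ and no other jumps. Then $\mathbb P(D)=e^{-\nu_+}\lambda_m^k/k!$, so

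$$
-\log\mathbb P(D)\le2+k\big(m+n_{m-1}+T(u)+\log k\big)\le2+2\eta n.
$$

Given $D$ and $\sigma$, and after averaging over the signs, the residuals $e_i=Y_i-\theta_0(x_i)$ are independent with density $q_{k,\sigma}$. By Jensen's inequality and (5.6), the logarithm of the denominator is at least

$$
-\frac{nb}4+\sum_{i=1}^n\int\log\frac{q_{k,\sigma}(e_i)}{p_0(e_i)}\,\Pi_\sigma(d\sigma\mid I).
$$

Under $\mathbb P_0$ the summands are independent. They have mean at least $-b/8$ by (5.5), and variance bounded in terms of $\sigma_0$ by (5.4). By Chebyshev's inequality, the denominator is at least $e^{-nb/2}$ outside an event of probability $C'/(nb^2)\le C'2^{-m}$.

**The numerator.** Let

$$
U=\Big\{\int|\theta-\theta_0|\,dQ_n\le\tau/16,\ \ \sigma\le2\sigma_0\Big\}.
$$

Let $v$ be the unit vector along the component of $\theta_0^n$ orthogonal to $\{g^n:g\in F_{n_{m-1}}\}$, so that $\langle v,\theta_0^n\rangle=\Delta_n$. Use the test

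$$
\Phi=\mathbf 1\{\langle v,Y\rangle<3\Delta_n/4\}.
$$

Its type I error is at most $e^{-\Delta_n^2/(32\sigma_0^2)}\le e^{-nb}$. Let $J$ be the number of principal jumps of level $m$. We bound $\int_U\mathbb E_{\theta,\sigma}(1-\Phi)\,d\Pi$ by considering three cases, which cover all configurations.

*Case 1: there is an auxiliary jump of level $m$, or any jump of a higher level.* By (5.2) this has prior probability at most $2e^{-n}$.

*Case 2: $J\ge k/2$.* Condition on $J$ and on all jumps other than these $J$. The $n$ values $\theta(x_i)-\theta_0(x_i)$ are then independent, and each is distributed as a constant plus $\tau S_J/\sqrt k$. Each atom of $S_J$ has mass at most $J^{-1/2}$. So each value lies in $[-\tau/4,\tau/4]$ with probability at most

$$
(\sqrt k/4+1)\sqrt{2/k}\le1/2,
$$

because $k\ge100$. On $U$, at least $3n/4$ of the values lie in this interval. By Hoeffding's inequality this part of $U$ has prior probability at most $e^{-n/8}$.

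*Case 3: $J<k/2$, and Case 1 does not occur.* All other jumps lie in $F_{n_{m-1}}$. If $\zeta^1,\dots,\zeta^J$ are the sign vectors of the $J$ principal jumps, then

$$
\langle v,Y\rangle=\frac Jk\Delta_n+\frac\tau{\sqrt k}\sum_{j\le J}\langle v,\zeta^j\rangle+\sigma\langle v,\xi\rangle .
$$

The first term is less than $\Delta_n/2$. Drop the constraint on $\theta$ in $U$ and average over the signs. For $\sigma\le2\sigma_0$, the sum of the other two terms is centered and sub-Gaussian with variance proxy at most $\tau^2/2+4\sigma_0^2\le5\sigma_0^2$. The averaged probability that $\Phi=0$ is thus at most $e^{-\Delta_n^2/(160\sigma_0^2)}\le e^{-nb}$.

Adding the three cases,

$$
\int_U\mathbb E_{\theta,\sigma}(1-\Phi)\,d\Pi\le4e^{-nb}.
$$

By Markov's inequality, the numerator for $U$ is at most $e^{-3nb/4}$ outside an event of probability $e^{-nb}+4e^{-nb/4}$.

**Conclusion.** Since $nb\ge2^m$, all the exceptional probabilities are summable in $m$. Almost surely, the posterior probability of $U$ is therefore at most $e^{-nb/4}$ for all large $m$, and this tends to $0$. The set $\{\sigma>2\sigma_0\}$ is contained in a set of the form (4.3), so it is negligible. As $\tau/16=\sigma_0/32$, this proves (4.4). ∎

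**Proof of necessity in Theorem 4.5(a).** Suppose (1.1) fails. Consider the triples with

$$
k\ge4/W(1),\qquad u\sqrt k\,W(1/n)\ge4\tau. \tag{5.7}
$$

Concavity gives $W(h)\ge hW(1)$ and $W(h)\ge W(1/n)\min\{1,nh\}$. By (5.1) and (5.7), each $g_\zeta/u$ has modulus $W$. The basis functions are Lipschitz, so they also have modulus $W$ after scaling.

It remains to check that these triples form a rich set. Fix $L$ and $\eta$; we may assume $L\ge\max\{1,4/W(1),16\tau^2\}$. Rounding $n$ down to a power of two at most doubles the ratio in (1.1). Hence there are $u\ge1$ and a power of two $n\ge2$ such that

$$
T(u)+\log n\le\frac{\eta nq}{2L},\qquad q\equiv\min\{1,u^2W(1/n)^2\}.
$$

Take $k=\lceil L/q\rceil$. Then $L\le k\le2L/q$, which gives (5.3). Also $u\sqrt kW(1/n)\ge\sqrt{kq}\ge\sqrt L$, which gives (5.7). Lemma 5.1 completes the proof. ∎

**Proof of necessity in Theorem 4.5(b).** Suppose $\liminf T(u)/\log u=0$, and consider the triples with $u\ge2^n$. Given $L$ and $\eta$, put $k=\lceil L\rceil$ and take a large $u$ with $T(u)\le\eta\log u/(4k)$. Let $n$ be the largest power of two with $2^n\le u$. Then $\log u<2n$, so $kT(u)\le\eta n/2$. Also $k\log n\le\eta n/2$ once $u$ is large enough. These triples thus form a rich set, and Lemma 5.1 applies.

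After scaling the bases, (5.1) shows that every kernel of level $m$ has uniform norm at most $(1+\tau)2^{-n_m}$. There are at most $2^{n_m+1}$ such kernels. Consequently at most $4(1+\tau)/a$ kernels have uniform norm greater than $a$, and the dictionary has polynomial entropy. ∎
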